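\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}_\Lambda}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bl}{\bar\lambda}
\newcommand{\hl}{\hat\lambda}
\newcommand{\Dfix}{D_w^{\mathrm{fix}}}
\newcommand{\Dimp}{D_w^{\mathrm{imp}}}
\newcommand{\Gfix}{\Gamma^{\mathrm{fix}}}
\newcommand{\pc}{\partial^c}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\soft}{soft}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
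\newtheorem{example}[theorem]{Example}

\title{\sffamily Nonsmooth Iterative Differentiation:\\
A Gibbs Phenomenon and Its Removal by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative differentiation (ITD) of a piecewise smooth contraction converges linearly at every fixed parameter, but the constants in the known bounds blow up near the kinks of the solution map. We ask what the derivatives of the iterates do there, and we answer this for kinks at which two pieces meet. Outside degenerate cases, the derivatives overshoot the Clarke Jacobian by an amount that does not vanish with the number of iterations. For iterative soft-thresholding with step size $\eta$ on a $\beta$-smooth loss, the worst-case overshoot is exactly half the jump of the derivative if $\eta\le1/\beta$. For longer steps it is of order $(2-\eta\beta)^{-1/2}$ times the jump, in any dimension. Averaging the iterates removes the overshoot for every Euclidean contraction: the derivative of an average of $N$ iterates approaches the graph of the Clarke Jacobian uniformly, at rate $O(1/N)$. In the worst case no linear combination of the iterates is faster, whereas implicit differentiation converges linearly in the same sense. In bilevel optimization the overshoot creates spurious local minima at arbitrarily large depth, and averaging eliminates them.
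\end{abstract}

\section{Introduction}

This paper concerns a parametric fixed point equation and the iteration that solves it,
\begin{equation}\label{eq:fp}
w(\lambda)=\Phi(w(\lambda),\lambda),\qquad
w_{t+1}(\lambda)=\Phi(w_t(\lambda),\lambda)\qquad(\lambda\in\R^m),
\end{equation}
where $\Phi$ is piecewise smooth and $\Phi(\cdot,\lambda)$ is a $q$-contraction. Gradient-based hyperparameter optimization needs the derivative of $w$. Iterative differentiation (ITD) replaces it with the derivative of $w_t$. Approximate implicit differentiation (AID) solves the linearized equation at $w_t(\lambda)$.

\citet{bolte2022automatic} showed that ITD converges to a set of matrices $\Dfix(\lambda)$, which can be larger than the Clarke Jacobian $\pc w(\lambda)$. \citet[Theorem~4.1]{grazzi2024} obtained the rates $O(tq^t)$ for ITD and $O(q^t)$ for AID, both toward $\Dfix(\lambda)$. Their bounds contain a ratio $M_\lambda/R_\lambda$. Here $M_\lambda$ measures how much the derivatives of the pieces differ, and $R_\lambda$ is the radius within which no new piece becomes active. The ratio is unbounded near a kink of $w$, and they single it out as an obstacle to guarantees for bilevel optimization.

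For every $t$ there is thus a thin layer of parameters around each kink in which these bounds give no accuracy. Across the layer, $w_t'$ has to move from one one-sided derivative of $w$ to the other. The segment between the two is the Clarke Jacobian. \emph{Does $w_t'$ stay close to this segment? If not, how far does it go, and can this be prevented?} The answers resemble those for the Fourier series of a function with a jump \citep{zygmund}. There the partial sums overshoot by a fixed fraction of the jump (the Gibbs phenomenon), and their Fej\'er means do not.

\paragraph{Contributions}
We study \emph{simple} kinks, at which exactly two pieces of $\Phi$ are active. The model case is a point of a regularization path where one feature enters or leaves. Let $\kappa=(1-q)^{-1}$.
\begin{itemize}
\item We prove that, outside two degenerate cases, the classical derivatives $w_t'$ have limit points outside the Clarke Jacobian (Theorem~\ref{th:gibbs}). The overshoot is at most $q/(1-q)$ times the jump, and this constant is sharp.
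\item For iterative soft-thresholding we find the worst-case overshoot at every step size, exactly for $\eta\le1/\beta$ and up to absolute constants otherwise (Theorem~\ref{th:prox}). It is $1/2$ for the step $1/\beta$, and of order $\sqrt\kappa$ for the step that optimizes the contraction factor.
\item We prove that the derivative of the averaged iterates converges uniformly to the graph of the Clarke Jacobian, however often the iterates change piece (Theorem~\ref{th:fejer}). The rate $O(\kappa/N)$ is optimal among all linear combinations of the iterates (Theorem~\ref{th:lower}), while AID has a linear rate.
\item For bilevel problems, we show that local minimizers of the unrolled objective can converge to a point that is not Clarke stationary, and that averaging prevents this (Theorem~\ref{th:bilevel}).
\end{itemize}

\paragraph{Related Work}
Rates for smooth ITD and AID are given by \citet{grazzi2020}. For nonsmooth problems, \citet{bertrand2022} prove linear convergence under a nondegeneracy condition that excludes kinks. \citet{bolte2021nonsmooth} introduce the implicit conservative derivative $\Dimp$. The observation closest to ours is that of \citet[Remark~2]{bolte2022automatic}, who show that the inclusion $\Dimp\subset\Dfix$ can be strict. The set $\Dfix$ allows an arbitrary choice of piece at every step. Our lower bounds concern classical derivatives of the actual iterates, so they hold for every convention of automatic differentiation. For general definable families, \citet{schechtman2024} describes the limits of gradients and notes that they need not be subgradients.

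The curse of unrolling \citep{scieur2022,mehmood2026} and the instabilities before support identification \citep{malezieux2022} are transients at a fixed parameter, whereas the overshoot studied here persists as $t\to\infty$. We know of no earlier sharp bounds on it, and of no earlier uniform convergence result toward the Clarke Jacobian for unrolled derivatives across kinks.

Our tools have classical origins. Averaging of iterates is standard in stochastic approximation \citep{polyak1992}. We use the S-lemma as it is used in absolute stability theory and in the analysis of algorithms by \citet{lessard2016}. The positivity behind the constant $1/2$ is that of the theorem of \citet{kaluza1928} on reciprocal power series. For long steps we test an energy inequality against a Green's function, as in the weighted positivity method of \citet{mazya2002}.

\section{Preliminaries}

\paragraph{Notation}
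We write $\norm\cdot$ for the Euclidean norm and the induced operator norm, $\co$ for the convex hull, and $[0,x]$ for the segment from $0$ to a vector $x$. The \emph{excess} of a set $\mathcal A$ over a set $\mathcal B$ is $e(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A}\dist(A,\mathcal B)$. For a locally Lipschitz map $F$, the Clarke Jacobian $\pc F(x)$ is the convex hull of all limits of $F'(x_k)$ with $x_k\to x$.

\subsection{Conservative Derivatives}
Let $D_F$ be a locally bounded set-valued map with closed graph and nonempty values. It is a \emph{conservative derivative} of $F$ if, along every absolutely continuous curve $\gamma$ and for almost every $s$, we have $(F\circ\gamma)'(s)=V\gamma'(s)$ for all $V\in D_F(\gamma(s))$. We use three facts from \citet{bolte2021conservative}: conservative derivatives obey the chain rule, $D_F=\{F'\}$ almost everywhere, and $\pc F\subset\co D_F$ everywhere.

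A continuous map $\Phi$ is a \emph{continuous selection} of finitely many $C^1$ maps $\Phi_i$, its \emph{pieces}, if the set of \emph{active} indices $I_\Phi(z)=\{i\mid\Phi_i(z)=\Phi(z)\}$ is never empty. We set
\[
D_\Phi(z)=\co\{\Phi_i'(z)\mid i\in I_\Phi(z)\}.
\]
This is a conservative derivative when $\Phi$ and its pieces are definable, for instance semialgebraic \citep[Section~2]{grazzi2024}.

\section{Kinks of a Parametric Fixed Point}

\paragraph{A model instance}
Up to a constant, the elastic net objective is
\begin{equation}\label{eq:enet}
\tfrac12u^\top Hu-y^\top u+\lambda\norm u_1\qquad(\lambda>0),
\end{equation}
where $H\succ0$ includes the ridge term. Every such pair $(H,y)$ arises from some dataset. Let $\mu$ and $\beta$ be the extreme eigenvalues of $H$. Iterative soft-thresholding (ISTA) with step size $\eta\in(0,2/\beta)$ is the iteration \eqref{eq:fp} with
\[
\Phi(u,\lambda)=\soft_{\eta\lambda}(Mu+\eta y),\qquad M=I-\eta H,\qquad q=\norm M .
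\]
There is one affine piece for each sign pattern. Two pieces are active when exactly one coordinate of $Mu+\eta y$ has absolute value $\eta\lambda$.

\paragraph{Main assumptions}
The following holds throughout. It is the setting of \citet{grazzi2024}, with smoothness required only locally.

\begin{assumption}\label{ass:main}
The set $O\subset\R^m$ is open. The map $\Phi\colon\R^d\times O\to\R^d$ is a definable continuous selection of definable maps with locally Lipschitz derivatives. There is $q\in(0,1)$ such that $\norm A\le q$ for all $z$ and all $[A,B]\in D_\Phi(z)$, where $A\in\R^{d\times d}$ and $B\in\R^{d\times m}$. The initial point $w_0$ does not depend on $\lambda$.
\end{assumption}

Then $w$ is locally Lipschitz, and $w_t-w=O(q^t)$ uniformly on compact sets. Put $z(\lambda)=(w(\lambda),\lambda)$ and $z_t(\lambda)=(w_t(\lambda),\lambda)$. An \emph{ITD trajectory} at $\lambda$ is a sequence
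\begin{equation}\label{eq:itd}
X_0=0,\qquad X_{t+1}=A_tX_t+B_t,\qquad[A_t,B_t]\in D_\Phi(z_t(\lambda)).
\end{equation}
The set $D_{w_t}(\lambda)$ of possible values of $X_t$ is a conservative derivative of $w_t$. A \emph{frozen orbit} at $\lambda$ follows the same recursion, from any starting point, with matrices in $D_\Phi(z(\lambda))$. The corresponding map on nonempty compact sets has a unique fixed point $\Dfix(\lambda)$, which attracts all such sets in the Hausdorff distance. Moreover, $\Dfix$ is a conservative derivative of $w$ \citep[Theorems~1 and~2]{bolte2022automatic}, and it contains
\[
\Dimp(\lambda)=\{(I-A)^{-1}B\mid[A,B]\in D_\Phi(z(\lambda))\}.
\]

\begin{definition}
A parameter $\lambda$ is \emph{regular} if exactly one piece is active at $z(\lambda)$. It is a \emph{simple kink} if exactly two pieces, denoted $\Phi_-$ and $\Phi_+$, are active at $z(\lambda)$ and $w$ is not differentiable at $\lambda$.
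\end{definition}

For \eqref{eq:enet}, every $\lambda$ is of one of these two types if ties with the threshold occur at finitely many $\lambda$ and for one coordinate at a time. This is the usual assumption in path-following methods \citep{efron2004}. At a regular point, $\Dfix$, $\Dimp$ and $\pc w$ all equal $\{w'\}$. At a simple kink they are described by the next lemma, proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lm:normal}
Let $\bl$ be a simple kink, $[A_\pm,B_\pm]=\Phi_\pm'(z(\bl))$ and $X_\pm=(I-A_\pm)^{-1}B_\pm$. There are $a,b\in\R^d$ and $c,n\in\R^m$, with $a\ne0$ and $\norm n=1$, such that $A_+-A_-=ab^\top$, $B_+-B_-=ac^\top$, and the following hold with
\[
j=(I-A_+)^{-1}a,\qquad\omega=1+b^\top j,\qquad
F_\sigma(x)=A_-x+\sigma(1+b^\top x)\,a\quad(\sigma\in[0,1]).
\]
\begin{enumerate}[label={\rm(\roman*)}]
\item $X_+-X_-=jn^\top$, $\omega>0$ and $(I-A_-)j=\omega a$.
\item A frozen step with weight $\sigma$ on $\Phi_+'$ maps $X_-+xn^\top$ to $X_-+F_\sigma(x)n^\top$. Hence $\Dfix(\bl)=X_-+\K n^\top$, where $\K$ is the closure of the set of points reached from $0$ by compositions of the maps $F_\sigma$.
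\item $\pc w(\bl)=\Dimp(\bl)=X_-+[0,j]\,n^\top$.
\end{enumerate}
\end{lemma}

We call $J=\norm j=\norm{X_+-X_-}$ the \emph{jump}.

\section{The Overshoot of Iterative Differentiation}

At a simple kink $\bl$ we define the relative overshoots
\[
\Gamma=\frac1J\limsup_{t\to\infty,\ \lambda\to\bl}\dist\big(w_t'(\lambda),\pc w(\bl)\big),
\qquad
\Gfix=\frac1J\,e\big(\Dfix(\bl),\pc w(\bl)\big).
\]
The limit superior runs over the pairs $(t,\lambda)$ for which $w_t$ is differentiable at $\lambda$, with $\lambda=\bl$ allowed. We prove lower bounds for $\Gamma$ and upper bounds for the larger quantity $\Gfix$. The proofs are in Appendix~\ref{app:gibbs}, and the extremal instances are in Section~\ref{se:examples}.

\begin{theorem}[Gibbs phenomenon]\label{th:gibbs}
Let $\bl$ be a simple kink.
\begin{enumerate}[label={\rm(\roman*)}]
\item If only one piece is active at $z_t(\bl)$ for infinitely many $t$, then
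\[
\Gamma\ge\frac1{6J}\min\{\dist(A_-j,\R j),\ \dist(A_+j,\R j)\}.
\]
\item $\Gamma\le\Gfix\le q/(1-q)$. For each $q$, no smaller constant bounds $\Gamma$ for all $\Phi$.
\end{enumerate}
\end{theorem}

Since $A_+j=j-a$ and $A_-j=j-\omega a$, the overshoot can vanish in only two cases. Either $j$ is parallel to $a$, or the iterates at $\bl$ eventually lie exactly on the surface where the pieces meet. For the elastic net, let $S$ be the support of $w(\bl)$ and let $i$ be the coordinate at the threshold. Then $a$ is parallel to the basis vector $e_i$, and the first case means $H_{Si}=0$. In other words, feature $i$ must be orthogonal to every active feature.

\paragraph{Proximal gradient}
The bound $q/(1-q)$ is of order $\kappa$. The following structure gives a much smaller overshoot.

\begin{definition}
A simple kink is \emph{proximal with parameter $\nu\in[0,1)$} if $A_\pm=P_\pm M$, where $M$ is symmetric with $M\succeq-\nu I$, and $P_\pm$ are orthogonal projections with $P_+=P_-+pp^\top$ for a unit vector $p$ parallel to $a$.
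\end{definition}

Every simple kink of ISTA is proximal with $\nu=\max\{0,\eta\beta-1\}$. Indeed, $P_-$ and $P_+$ project onto the coordinates in $S$ and $S\cup\{i\}$, and $p=e_i$. The same applies to a nonquadratic loss whose Hessian is at most $\beta I$, to any number of hyperparameters, and to projected gradient on a box.

\begin{theorem}[Overshoot and step size]\label{th:prox}
Let $\bl$ be a proximal kink with parameter $\nu$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\nu=0$, then $\K$ lies in the ball that has $[0,j]$ as a diameter. In particular, $\Gfix\le1/2$ and $\diam\Dfix(\bl)=J$.
\item If $\nu>0$, then $\Gfix\le52/\sqrt{1-\nu}$.
\item For every $\theta\in(0,2)$ there is a two-dimensional elastic net on which ISTA with $\eta=\theta/\beta$ has a simple kink with
\[
\Gamma=\frac12\quad\text{if }\theta\le1,\qquad\qquad
\Gamma\ge\frac1{8\sqrt{2-\theta}}\quad\text{if }\theta>1.
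\]
\end{enumerate}
\end{theorem}

For fixed $\eta\beta$, these bounds depend neither on the dimension nor on the conditioning. The step size $2/(\beta+\mu)$ minimizes $q$ and is the one used in the elastic net experiments of \citet{grazzi2024}. It has $1-\nu=1/\kappa$, so that $\Gfix\le52\sqrt\kappa$, and Example~\ref{ex:long} shows that the order $\sqrt\kappa$ is attained. Halving this step size brings the overshoot down to at most $1/2$.

\section{Averaged Iterative Differentiation}

We now differentiate the tail average
\[
\bar w_N(\lambda)=\frac1N\sum_{t=N}^{2N-1}w_t(\lambda),
\]
which still converges to $w$ at rate $O(q^N)$. Automatic differentiation returns an element of
\[
D_{\bar w_N}(\lambda)=\Big\{\frac1N\sum_{t=N}^{2N-1}X_t\ \Big|\ (X_t)\text{ is an ITD trajectory at }\lambda\Big\}.
\]
This is a conservative derivative of $\bar w_N$, by the chain rule applied to \eqref{eq:fp} with a running sum as an additional variable.

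Averaging would plainly help if the iterates rarely changed piece. However, they may change piece at every step, and every $X_t$ may then be far from the Clarke Jacobian (Example~\ref{ex:scalar}). The next lemma shows that the errors cancel for every switching sequence. The proofs for this section are in Appendix~\ref{app:avg}.

\begin{lemma}\label{lm:mean}
At a simple kink, let $x_{t+1}=F_{\sigma_t}(x_t)$ with arbitrary $\sigma_t\in[0,1]$, and let $\bar x=N^{-1}\sum_{t=0}^{N-1}x_t$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $x_N=x_0$, then $\bar x\in[0,j]$.
\item If $x_0\in\K$, then $\dist(\bar x,[0,j])\le\kappa\diam(\K)/N$.
\end{enumerate}
\end{lemma}

\paragraph{Uniform guarantees}
Since $w'$ is discontinuous, a uniform error must allow a small displacement of the parameter. For a compact set $\Lambda\subset O$ and a set-valued map $D$, let
\[
\Err(D)=\sup_{\lambda\in\Lambda}\ \inf_{\hl\in O}\Big(\norm{\lambda-\hl}+e\big(D(\lambda),\pc w(\hl)\big)\Big).
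\]
We compare ITD with fixed point AID in its usual implementation, in which one matrix is selected and used in all $k$ steps:
\[
D^{\mathrm{aid}}_{t,k}(\lambda)=\Big\{\sum_{i=0}^{k-1}A^iB\ \Big|\ [A,B]\in D_\Phi(z_t(\lambda))\Big\}.
\]

\begin{theorem}[Uniform rates]\label{th:fejer}
Let $\Lambda\subset O$ be a compact set of regular points and simple kinks.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\Gamma>0$ at a kink in the interior of $\Lambda$, then $\Err(D_{w_t})$ does not tend to $0$.
\item $\displaystyle\limsup_{N\to\infty}N\,\Err(D_{\bar w_N})\le\kappa\max_{\lambda\in\Lambda}\diam\Dfix(\lambda)$.
\item $\Err(D^{\mathrm{aid}}_{t,k})=O(q^t+q^k)$.
\end{enumerate}
\end{theorem}

The distance from $\lambda$ to the kinks does not appear in (ii) or (iii). For ISTA with $\eta\le1/\beta$, the constant in (ii) is $\kappa$ times the largest jump. One might hope to recover a linear rate by using better weights, for instance by extrapolation. This is impossible, even with signed weights tailored to the problem.

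\begin{theorem}[Optimality of averaging]\label{th:lower}
For every $\kappa\ge7$ there are a two-dimensional elastic net, an initial point and a step size $\eta\le1/\beta$ with $q=1-1/\kappa$ for which the following holds. The set $\Lambda=[1/2,3/2]$ consists of regular points and one simple kink, with $J=2\sqrt2$, and for all $N$ and all $\alpha_0,\dots,\alpha_N\in\R$ the map $\hat w=\sum_{t=0}^N\alpha_tw_t$ satisfies
\[
\Err(\pc\hat w)\ge\min\Big\{\frac12,\ \frac{\kappa}{\kappa+4N}\Big\}.
\]
\end{theorem}

On this instance, a uniform error $\varepsilon\to0$ therefore costs $\Theta(\kappa/\varepsilon)$ iterations with the best linear combination of the iterates, and $O(\kappa\log(1/\varepsilon))$ with AID. In the pointwise bounds, ITD and AID differ only by a factor $t$.

\section{Application to Bilevel Optimization}

Let $E\colon\R^d\times O\to\R$ have a locally Lipschitz gradient. The bilevel objective and its two approximations are
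\[
f(\lambda)=E(w(\lambda),\lambda),\qquad f_t(\lambda)=E(w_t(\lambda),\lambda),\qquad\bar f_N(\lambda)=E(\bar w_N(\lambda),\lambda).
\]
Both approximations converge to $f$ linearly, uniformly on compact sets. Their stationary points behave differently, as we prove in Appendix~\ref{app:bilevel}.

\begin{theorem}\label{th:bilevel}\leavevmode
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $m=1$ and let $\bl$ be a simple kink with $\Gamma>0$. There is a nonempty open cone $\mathcal C\subset\R^{d+1}$ such that, whenever $\nabla E(z(\bl))\in\mathcal C$, we have $0\notin\pc f(\bl)$, and yet $\bl$ is a limit of local minimizers of $f_{t_k}$ for some $t_k\to\infty$.
\item Let $\Lambda$ be as in Theorem~\ref{th:fejer}. There is $C$ such that, for all $N\ge1$ and $\lambda\in\Lambda$, some $\hl$ satisfies
\[
\norm{\lambda-\hl}+e\big(\pc\bar f_N(\lambda),\pc f(\hl)\big)\le C/N .
\]
In particular, if $\lambda_N\in\Lambda$ and $\dist(0,\pc\bar f_N(\lambda_N))\to0$, then every cluster point of $(\lambda_N)$ is Clarke stationary for $f$.
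\end{enumerate}
\end{theorem}

The minima in (i) are shallow, since $f_t-f=O(q^t)$, and a method with a fixed step size may well jump over them. They show that even exact local optimality for $f_t$, at arbitrarily large depth, does not certify Clarke stationarity of $f$ at any nearby point.

\section{Examples}\label{se:examples}

The first three examples prove the sharpness claims in Theorems~\ref{th:gibbs} and~\ref{th:prox}. The fourth illustrates Theorem~\ref{th:bilevel}, and the last shows why we restrict to simple kinks. We write $\mathbf 1=(1,1)$ and $P=\mathrm{diag}(1,0)$.

\begin{example}[Short steps]\label{ex:short}
In \eqref{eq:enet}, take
\[
H=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad y=(2,0),\qquad w_0=H^{-1}y=(4,2),\qquad\eta\le\tfrac12 .
\]
Here $\beta=1/\mu=(3+\sqrt5)/2$. The solution is $(4-3\lambda,2-2\lambda)$ on $(0,1]$ and $(2-\lambda,0)$ on $[1,2)$. So $\bl=1$ is a simple kink with $X_+=(-3,-2)$, $X_-=(-1,0)$ and $J=2\sqrt2$, and the other points of $(0,2)$ are regular.

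Let $\lambda\in(0,2)$. Since $M$ has nonnegative entries, $\Phi(\cdot,\lambda)$ preserves the componentwise order and the nonnegative orthant. As $w_1\le w_0$, the iterates decrease. Their first coordinate is never thresholded, because $(Mw_t+\eta y)_1\ge2\eta>\eta\lambda$. Once $(Mw_t)_2$ is below the threshold, it stays below. Until then, $w_t=w_0+\lambda(I-M^t)X_+$, whose second coordinate is $2-\lambda c_t$ with
\[
c_t=\eta\sum_{i<t}(M^i\mathbf 1)_2 .
\]
The sequence $c_t$ increases strictly to $2$. Hence, on the interval $I_\tau=(2/c_{\tau+1},\,2/c_\tau)\cap(0,2)$, only $\Phi_+$ is active in the first $\tau$ steps, and only $\Phi_-=P\Phi_+$ is active afterwards. These intervals tend to $\bl$, and on them
\[
w_{\tau+1}'=P(I-M^{\tau+1})X_+\longrightarrow(-3,0).
\]
The limit is at distance $\sqrt2=J/2$ from $\pc w(\bl)$. Thus $\Gamma\ge1/2$ whenever $\eta\beta\le1.3$.
\end{example}

\begin{example}[Long steps]\label{ex:long}
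Let $\nu\in(0,1)$ and $\xi=(\nu,\sqrt{1-\nu^2})$. Take
\[
H=I+\nu\xi\xi^\top,\qquad y=He_1+\mathbf 1,\qquad w_0=0,\qquad\eta=1,
\]
so that $M=-\nu\xi\xi^\top$ and $\eta\beta=1+\nu$. At $\bl=1$ the solution is $e_1$, and the second coordinate is at the threshold. Since $(H^{-1}\mathbf 1)_2\ge1-\sqrt2/2>0$, this coordinate grows linearly as $\lambda$ decreases from $1$, and it is zero just above $1$. So $\bl$ is a simple kink.

At $\bl$ the error $\Delta_t=w_t-e_1$ has norm at most $1$, and $Mw_t+y=e_1+\mathbf 1+M\Delta_t$. If $\xi^\top\Delta_t<0$, only $\Phi_+$ is active and $\xi^\top\Delta_{t+1}=-\nu\,\xi^\top\Delta_t$. If $\xi^\top\Delta_t>0$, only $\Phi_-$ is active and $\xi^\top\Delta_{t+1}=-\nu^3\xi^\top\Delta_t$. As $\xi^\top\Delta_0\ne0$, the pieces alternate forever, and every $w_t$ is differentiable at $\bl$.

The pieces are affine and $m=1$, so $w_t'(\bl)$ is a frozen orbit of the form in Lemma~\ref{lm:normal}(ii). After rescaling $x$, we have $F_1(x)=Mx+e_2$, $F_0(x)=PMx$ and $j=H^{-1}e_2$. Then $\xi^\top F_1(F_0(x))=\nu^4\xi^\top x+\xi_2$, so along every other step $\xi^\top x_t\to\xi_2/(1-\nu^4)$. Since $\xi^\top j=\xi_2/(1+\nu)$ and $\norm j\le1$,
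\[
\Gamma\ge\frac{\xi_2}{1-\nu^4}-\frac{\xi_2}{1+\nu}
=\frac{\nu}{\sqrt{1-\nu^2}}\Big(1-\frac\nu{1+\nu^2}\Big)\ge\frac{\nu}{2\sqrt{1-\nu^2}} .
\]
For $\nu\ge0.3$ this is at least $1/(8\sqrt{1-\nu})$. Finally, add a decoupled third coordinate with $H_{33}=1-\nu$ and $y_3=0$. It stays at zero, so $\Gamma$ is unchanged, but now $\eta=2/(\beta+\mu)$ and $q=\nu$. Hence $\Gamma\ge\sqrt\kappa/8$ at this step size when $q\ge0.3$.
\end{example}

\begin{example}[General contractions]\label{ex:scalar}
Let $\Phi(u,\lambda)=-(q-\epsilon)u+|\lambda+\epsilon u|$ with $d=m=1$, $0<\epsilon<q/2$ and $w_0=1$. Put $q'=q-2\epsilon$. Then $\bl=0$ is a simple kink with $X_+=1/(1+q')$ and $X_-=-1/(1+q)$. The iterates at $\bl$ alternate in sign, so $w_t'(\bl)$ is updated alternately by $X\mapsto1-q'X$ and $X\mapsto-1-qX$. Its two limit points are $(1+q')/(1-qq')$ and $-(1+q)/(1-qq')$. As $\epsilon\to0$, the resulting lower bound on $\Gamma$ tends to
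\[
\Big(\frac1{1-q}-\frac1{1+q}\Big)\frac{1+q}2=\frac q{1-q}.
\]
\end{example}

\begin{example}[Spurious minima]\label{ex:minima}
Take $H$ and $y$ from Example~\ref{ex:short}, with the standard choices $w_0=0$ and $\eta=1/\beta$. Let $E(u)=\frac12(5u_1-7u_2)^2$, the square loss on one validation point. Then $f=\frac12(6-\lambda)^2$ on $(0,1]$ and $f=\frac12(10-5\lambda)^2$ on $[1,2)$. So $f$ is strictly decreasing on $(0,2)$, and $\pc f(1)=[-25,-5]$.

Put $\rho=1-\eta$ and $\lambda_t=2(1-\rho^t)/(2-\rho^t)$, which increases to $1$. For $\lambda\in(\lambda_{t-1},\lambda_t)$ we have $w_s=(2-\lambda)(1-\rho^s)e_1$ for $s\le t$, and the second coordinate enters at the next step. On this interval,
\[
w_{t+1}'=-\big(1-\rho^{t+1},\ \eta(2-\rho^t)\big),\qquad f_{t+1}'\longrightarrow5(14\eta-5)>0 .
\]
By the argument in Appendix~\ref{app:bilevel}, $f_t$ has a local minimizer for \emph{every} large $t$, and these minimizers can be chosen to converge to $1$.
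\end{example}

\begin{example}[Two simultaneous switches]\label{ex:double}
With $d=4$, $m=2$ and $s^+=\max\{s,0\}$, let
\[
\Phi(u,\lambda)=\tfrac14\big(-u_1,\ (\lambda_1+u_1)^+,\ u_2,\ (\lambda_2+\tfrac14u_2-u_3)^+\big),\qquad w_0=e_1 .
\]
Assumption~\ref{ass:main} holds with $q=0.51$, and $w(\lambda)=(0,\lambda_1^+/4,\lambda_1^+/16,\lambda_2^+/4)$. So the $(4,1)$ entry of every Clarke Jacobian of $w$ is zero. At $\lambda=0$ and $t\ge1$, the argument of the first positive part has the sign of $(-1)^t$, and that of the second has the opposite sign. For $t\ge2$, the $(4,1)$ entry of $w_t'(0)$ is therefore $1/64$ if $t$ is even and $0$ if $t$ is odd. Its average tends to $1/128$, so averaging fails at this kink.
\end{example}

\section{Conclusions}

The blow-up of the known constants near a kink reflects a real effect for ITD. Its output leaves the Clarke Jacobian at arbitrarily large depth, by an amount that for ISTA is governed in the worst case by the step size. At simple kinks, averaging removes the effect at the best possible rate, and AID does not suffer from it. Two points remain open. We have not found the exact constant in Theorem~\ref{th:prox} for $\eta>1/\beta$. Also, Example~\ref{ex:double} rules out an averaging theorem for arbitrary kinks, and we have not determined which additional structure restores it when more than two pieces meet.

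\appendix
\begin{center}{\Large\bf Appendices}\end{center}

Appendix~\ref{app:aux} describes the neighborhood of a simple kink and compares ITD trajectories with frozen orbits. Appendix~\ref{app:gibbs} bounds the overshoot, Appendix~\ref{app:avg} treats averaging, and Appendix~\ref{app:bilevel} treats bilevel problems.

\section{Auxiliary Lemmas}\label{app:aux}

The local description in the next proof is standard for piecewise differentiable equations; see \citet{scholtes2012}. Its notation is used again later.

\begin{proof}[Proof of Lemma~\ref{lm:normal}]
Let $\bar z=z(\bl)$. By continuity, only $\Phi_\pm$ can be active near $\bar z$. By the implicit function theorem, $\Phi_\pm(\cdot,\lambda)$ has a locally unique fixed point $w_\pm(\lambda)$, of class $C^1$, with $w_\pm'(\bl)=X_\pm$. Near $\bl$ we have $w(\lambda)\in\{w_-(\lambda),w_+(\lambda)\}$. Since $w$ is not differentiable at $\bl$, it follows that $X_+\ne X_-$. So some component $h$ of $\Phi_+-\Phi_-$ has $h'(\bar z)\ne0$.

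Choose a neighborhood $U$ of $\bar z$ in which $\{h=0\}$ is a hypersurface separating the connected sets $\{h>0\}$ and $\{h<0\}$. On each of these sets the two pieces differ everywhere, so $\Phi$ equals one of them throughout. It cannot be the same piece on both sets, since $w$ would then be $C^1$. After changing the sign of $h$ if needed,
\[
\Phi=\Phi_+\ \text{ on }U\cap\{h\ge0\},\qquad\Phi=\Phi_-\ \text{ on }U\cap\{h\le0\},
\]
and only one piece is active where $h\ne0$. The pieces agree on $\{h=0\}$, so $\Phi_+'(\bar z)-\Phi_-'(\bar z)$ vanishes on $\ker h'(\bar z)$. It therefore equals $a[b^\top,c^\top]$, where $h'(\bar z)=[b^\top,c^\top]$ and $a\neq0$.

Set $n^\top=b^\top X_-+c^\top$. Then $(I-A_+)(X_+-X_-)=an^\top$, so $n\ne0$ and $X_+-X_-=jn^\top$. We multiply $h$ by a positive constant so that $\norm n=1$. From $I-A_-=(I-A_+)(I+jb^\top)$ we get $(I-A_-)j=\omega a$ and $\omega=\det(I-A_-)/\det(I-A_+)$. Both determinants are positive because $\norm{A_\pm}<1$. This proves (i).

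Substitution gives the formula in (ii). The description of $\Dfix(\bl)$ follows by starting the set iteration from $\{X_-\}$, since $F_0(0)=0$. The fixed point of $F_\sigma$ is $\sigma j/(\sigma+(1-\sigma)\omega)$, which sweeps $[0,j]$. This gives $\Dimp(\bl)$.

Finally, let $h_\pm(\lambda)=h(w_\pm(\lambda),\lambda)$. The gradients of $h_-$ and $h_+$ at $\bl$ are $n$ and $\omega n$. If either function vanishes at $\lambda$, then $w_+(\lambda)=w_-(\lambda)$ by local uniqueness. So near $\bl$ they vanish on the same hypersurface $\mathcal S$, and since $\omega>0$ they have the same sign. Hence $w=w_+$ on the positive side of $\mathcal S$ and $w=w_-$ on the negative side, which gives $\pc w(\bl)$. We also see that the points of $\mathcal S$ near $\bl$ are simple kinks, and that for some $c_0>0$
\begin{equation}\label{eq:transversal}
|h(z(\lambda))|\ge c_0\dist(\lambda,\mathcal S)\qquad\text{for $\lambda$ near $\bl$.}\qedhere
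\end{equation}
\end{proof}

We say that $\hl$ \emph{covers $\lambda$ from time $s$} if $I_\Phi(z_t(\lambda))\subset I_\Phi(z(\hl))$ for all $t\ge s$. Below, parameters range over a compact subset of $O$. The letter $C$ denotes constants that depend only on that set, on $\Phi$ and on $w_0$.

\begin{lemma}\label{lm:shadow}
Let $\hl$ cover $\lambda$ from time $s$, and put $\varrho=q^s+\norm{\lambda-\hl}$. Then
\[
e\big(D_\Phi(z_t(\lambda)),D_\Phi(z(\hl))\big)\le C\varrho\qquad(t\ge s).
\]
Moreover, for every ITD trajectory $(X_t)$ at $\lambda$ there is a frozen orbit $(\hat X_t)_{t\ge s}$ at $\hl$, contained in $\Dfix(\hl)$, with $\norm{X_t-\hat X_t}\le C(q^{t-s}+\varrho)$.
\end{lemma}

\begin{proof}
Any $[A_t,B_t]\in D_\Phi(z_t(\lambda))$ is a convex combination of derivatives of active pieces. The same combination evaluated at $z(\hl)$ is a matrix $[\hat A_t,\hat B_t]\in D_\Phi(z(\hl))$. The two differ by at most $C\norm{z_t(\lambda)-z(\hl)}\le C\varrho$. Start a frozen orbit with these matrices at any $\hat X_s\in\Dfix(\hl)$. Both sequences are uniformly bounded, and
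\[
\norm{X_{t+1}-\hat X_{t+1}}\le q\norm{X_t-\hat X_t}+C\varrho\,(1+\norm{\hat X_t}).
\]
Iterating this inequality gives the claim.
\end{proof}

A simple kink $\bl$ covers all nearby $\lambda$ from some fixed time on. Taking $s=\lfloor t/2\rfloor$, we obtain for large $t$ and $\lambda$ near $\bl$
\begin{equation}\label{eq:local}
e\big(D_{w_t}(\lambda),\Dfix(\bl)\big)\le C\big(q^{t/2}+\norm{\lambda-\bl}\big).
\end{equation}

\begin{lemma}\label{lm:cover}
Let $\Lambda$ be as in Theorem~\ref{th:fejer}. For all large $s$, every $\lambda\in\Lambda$ is covered from time $s$ by a regular point or a simple kink $\hl$ with $\norm{\lambda-\hl}\le Cq^s$.
\end{lemma}

\begin{proof}
By compactness it suffices to argue near one point of $\Lambda$. Near a regular point, take $\hl=\lambda$. Near a simple kink, $z_t(\lambda)\in U$ and $|h(z_t(\lambda))-h(z(\lambda))|\le C_1q^s$ for all $t\ge s$, provided $s$ is large. Suppose that $\dist(\lambda,\mathcal S)>C_1q^s/c_0$. Then \eqref{eq:transversal} shows that $h(z_t(\lambda))$ and $h(z(\lambda))$ have the same nonzero sign, and we take $\hl=\lambda$. Otherwise we take a nearest point of $\mathcal S$, where both pieces are active.
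\end{proof}

\section{Bounds on the Overshoot}\label{app:gibbs}

\begin{proof}[Proof of Theorem~\ref{th:gibbs}]
(i) Let $\gamma$ be the minimum in the statement. We have $\gamma\le J$, and we may assume $\gamma>0$. The statement is symmetric in the two pieces, so we may also assume that $h(z_t(\bl))>0$ for infinitely many $t$.

For each such large $t$, choose $\lambda$ within $1/t$ of $\bl$ with $h(z_t(\lambda))>0>h(z(\lambda))$. These $\lambda$ form a nonempty open set, so we can also require $D_{w_s}(\lambda)=\{w_s'(\lambda)\}$ for all $s$. The points $z_s(\lambda)$, $s\ge t$, stay in $U$ and converge to $z(\lambda)$. Hence for some $s\ge t$, $\Phi_+$ is active at step $s$ and $\Phi_-$ is active at step $s+1$. By \eqref{eq:local}, along a subsequence $w_{s+i}'(\lambda)\to X_-+x_in^\top$ for $i=0,1,2$, where
\[
x_1=F_1(x_0)=j+A_+(x_0-j),\qquad x_2=F_0(x_1)=A_-x_1 .
\]
Let $\varepsilon=\Gamma J$. By the definition of $\Gamma$, we have $x_i=\theta_ij+r_i$ with $\theta_i\in[0,1]$ and $\norm{r_i}\le\varepsilon$. Projecting the two relations onto $j^\perp$ gives $(1-\theta_0)\gamma\le2\varepsilon$ and $\theta_1\gamma\le2\varepsilon$. Therefore
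\[
J\le\norm{x_1-j}+\norm{x_1}\le\big((1-\theta_0)J+\varepsilon\big)+\big(\theta_1J+\varepsilon\big)\le6\varepsilon J/\gamma ,
\]
which is the claim.

(ii) We have $w_t'(\lambda)\in\co D_{w_t}(\lambda)$, and the distance to a segment is a convex function. So \eqref{eq:local} gives $\Gamma\le\Gfix$. Each $F_\sigma$ is a $q$-contraction whose fixed point lies in $[0,j]$. Hence $\dist(F_\sigma(x),[0,j])\le q(\dist(x,[0,j])+J)$. Since $\K=\bigcup_\sigma F_\sigma(\K)$, we get $\Gfix\le q(\Gfix+1)$. Sharpness is shown in Example~\ref{ex:scalar}.
\end{proof}

\paragraph{Setup for Theorem~\ref{th:prox}}
Rescaling $x$ does not change $\Gfix$, so we may take $a=p$ and $b=Mp$. The vector $j$ and all points reached from $0$ lie in the range of $P_+$. We restrict to this subspace and replace $M$ with $P_+MP_+$. Thus we may assume that
\[
A_+=M,\qquad-\nu I\preceq M\preceq qI,\qquad A_-=P_-M,\qquad P_-=I-pp^\top .
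\]
Write $b=\chi p+r$ with $r\perp p$, and let $M_0=P_-MP_-$. Then $A_-^kp=M_0^{k-1}r$ for $k\ge1$.

Fix any sequence $\sigma_t\in[0,1]$, and let $x_0=0$ and $x_{t+1}=F_{\sigma_t}(x_t)$. By Lemma~\ref{lm:normal}(ii) it suffices to bound $x_t$. Put $\phi_t=1+b^\top x_t$ and $v_t=\sigma_t\phi_t$, with $v_t=0$ for $t<0$. From the recursion and Lemma~\ref{lm:normal}(i),
\begin{equation}\label{eq:expand}
x_{t+1}=\sum_{k\ge0}v_{t-k}A_-^kp,\qquad
j=\omega\sum_{k\ge0}A_-^kp,\qquad
\sum_{k\ge0}b^\top A_-^kp=1-\frac1\omega .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:prox}(i)]
Here $\chi\ge0$ and $M_0\succeq0$. So the numbers $b^\top A_-^kp$ are nonnegative, and so are the inner products $\langle A_-^kp,A_-^lp\rangle$. If $v_s\in[0,\omega]$ for all $s<t$, then \eqref{eq:expand} gives $1\le\phi_t\le1+\omega(1-1/\omega)=\omega$. By induction, $v_t\in[0,\omega]$ for all $t$. Thus $x_t$ and $j-x_t$ are both nonnegative combinations of the vectors $A_-^kp$. It follows that $\langle x_t,j-x_t\rangle\ge0$, that is, $\norm{x_t-j/2}\le J/2$.
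\end{proof}

For $\nu>0$ the coefficients $b^\top A_-^kp$ can be negative and this induction fails. We replace it with a mean square estimate for $v_t+\nu v_{t-1}$.

\begin{proof}[Proof of Theorem~\ref{th:prox}(ii)]
Power series in the delay $\zeta$, defined by $(\zeta v)_t=v_{t-1}$, act on sequences that vanish for $t<0$. Products, squares and inequalities of sequences are termwise. We call a series \emph{positive} if its coefficients are nonnegative. Let $\epsilon=1-\nu$ and, for $s\in[-\nu,1]$,
\[
W=\frac1{1-\nu\zeta},\qquad K_s=\frac{1-s}{1-s\zeta},\qquad G_s=1-\zeta K_s=\frac{1-\zeta}{1-s\zeta}.
\]
The $k$-th coefficient of $W/(1-s\zeta)$ is $\nu^k\sum_{i=0}^k(s/\nu)^i$. It is nonnegative, and it is at most $\nu^k$ when $s\le0$.

\emph{Step 1: a representation of the recursion.}
Write $r=\sum_ir_iu_i$, where $r_i\ne0$ and the $u_i\perp p$ are orthonormal eigenvectors of $M_0$ with eigenvalues $s_i$. Define
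\[
\LL=1-\sum_{k\ge0}(b^\top A_-^kp)\,\zeta^{k+1}=1-\chi\zeta-\sum_i\frac{r_i^2\zeta^2}{1-s_i\zeta}.
\]
By \eqref{eq:expand}, $(\LL v)_t=1+v_t-\phi_t$, and the value of $\LL$ at $\zeta=1$ is $1/\omega$. Since $v_t(\phi_t-v_t)\ge0$,
\begin{equation}\label{eq:sector}
v\cdot\LL v\le v .
\end{equation}
The Sherman--Morrison formula gives $1/\LL=p^\top(I-\zeta M)^{-1}p$. By the spectral theorem, this is a convex combination of series $1/(1-s\zeta)$ with $s\in[-\nu,q]$. Hence $\omega\ge1/2$, and $W/\LL$ is positive with coefficients summing to $\omega/\epsilon$.

As $M+\nu I\succeq0$, the Schur complement criterion gives $s_i>-\nu$ and $\chi+\nu\ge\sum_ir_i^2/(\nu+s_i)$. Let $\pi$ be the measure with mass $r_i^2/((1-s_i)(\nu+s_i))$ at each $s_i$, and with
\[
\pi(\{-\nu\})=\frac1{1+\nu}\Big(\chi+\nu-\sum_i\frac{r_i^2}{\nu+s_i}\Big),\qquad
\pi(\{1\})=\frac1{1+\nu}\Big(1-\chi-\sum_i\frac{r_i^2}{1-s_i}\Big).
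\]
We have $\pi(\{1\})=1/((1+\nu)\omega)$. All the masses are nonnegative, and they sum to $1$. We claim that
\begin{equation}\label{eq:rep}
\LL=(1+\nu\zeta)\int G_s\,d\pi(s).
\end{equation}
Indeed,
\[
(1+\nu\zeta)G_s=1-(1-s-\nu)\zeta-\frac{(1-s)(\nu+s)\zeta^2}{1-s\zeta}.
\]
So the two sides of \eqref{eq:rep} differ by an affine function of $\zeta$. They agree at $\zeta=0$, and at $\zeta=1$ because $G_1=1$ and $G_s$ vanishes there for $s<1$.

\emph{Step 2: an energy inequality.}
Let $g=(1+\nu\zeta)v$. Fix $s$, and put $\delta=G_sv$ and $\xi=G_sg=(1+\nu\zeta)\delta$. The relation $(1-s\zeta)\xi=(1-\zeta)g$ reads $g_t-\xi_t=g_{t-1}-s\xi_{t-1}$. Squaring it gives
\[
(1-s\zeta)(2g\xi)=(1-\zeta)(g^2)+(1-s^2\zeta)(\xi^2),
\quad\text{that is,}\quad
2g\xi=G_s(g^2)+(s+K_s)(\xi^2).
\]
Next, $(1+\nu)v-g=\nu(1-\zeta)v=\nu(1-s\zeta)\delta$, and expanding $\xi_t=\delta_t+\nu\delta_{t-1}$ shows that
\[
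2\nu(\delta_t-s\delta_{t-1})\xi_t=(\nu-s)\xi_t^2+(\nu+s)(\delta_t^2-\nu^2\delta_{t-1}^2).
\]
We add the two identities and write $\delta^{(s)}$, $\xi^{(s)}$ to show the dependence on $s$:
\[
2(1+\nu)\,v\,\xi^{(s)}=G_s(g^2)+R_s,\qquad
R_s=(\nu+K_s)\big((\xi^{(s)})^2\big)+(\nu+s)(1-\nu^2\zeta)\big((\delta^{(s)})^2\big).
\]
By \eqref{eq:rep}, $\int\xi^{(s)}d\pi=\LL v$. Integrate the identity against $\pi$, use \eqref{eq:sector}, and apply the positive series $(1+\nu\zeta)W$. With $\tilde R_s=(1+\nu\zeta)WR_s$, this gives
\begin{equation}\label{eq:energy}
W\LL(g^2)+\int\tilde R_s\,d\pi(s)\le2(1+\nu)Wg\le4W|g| .
\end{equation}
The series $WK_s$ is positive, and $W(1-\nu^2\zeta)=\nu+\epsilon W$ is positive with constant term $1$. Hence
\begin{equation}\label{eq:rem}
\tilde R_s\ge(\nu+s)(\delta^{(s)})^2\ge0 .
\end{equation}
For $s=1$ we have $\delta^{(1)}=v$ and $\xi^{(1)}=g$. Also $g^2\le(1+\nu)(1+\nu\zeta)(v^2)$ by Cauchy--Schwarz. Therefore
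\begin{equation}\label{eq:rem1}
\tilde R_1\ge\nu W(g^2)+\epsilon W(g^2)=W(g^2).
\end{equation}

\emph{Step 3: a bound on $g$.}
Since $\pi(\{1\})\ge1/(2\omega)$, the inequalities \eqref{eq:energy}--\eqref{eq:rem1} give
\[
W\LL(g^2)\le W\Big(4|g|-\frac{g^2}{2\omega}\Big)\le\frac{8\omega}\epsilon .
\]
Applying the positive series $W/\LL$ yields $W^2(g^2)\le8\omega^2/\epsilon^2$. The sequence $Y=W(g^2)$ satisfies $Y_{t+i}\ge\nu^iY_t$, so $(WY)_{t+k-1}\ge k\nu^{k-1}Y_t$. For $k=\lfloor1/\epsilon\rfloor$ we have $k\ge1/(2\epsilon)$ and $\nu^{k-1}\ge(1-1/k)^{k-1}\ge1/3$. Thus
\[
g^2\le W(g^2)\le Q,\qquad Q:=48\omega^2/\epsilon\ge12/\epsilon .
\]

\emph{Step 4: bounds on $\delta^{(s)}$ and $v$.}
We have $WK_s(g^2)\le2Q$ for every $s$. For $s\ge0$ this holds because $K_s$ is positive with coefficients summing to at most $1$. For $s<0$ it holds because $2W-WK_s$ is positive. Since $-G_s=\zeta K_s-1$, \eqref{eq:rep} then gives $-W\LL(g^2)\le4Q$. Moreover, $4W|g|\le4\sqrt{Q/\epsilon}\le2Q$. So \eqref{eq:energy} and \eqref{eq:rem} give
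\begin{equation}\label{eq:delta}
\int(\nu+s)(\delta^{(s)})^2\,d\pi(s)\le6Q .
\end{equation}
From $\xi^{(s)}=(1-\zeta)v+(\nu+s)\zeta\delta^{(s)}$ and $\phi_t=1+v_t-(\LL v)_t$ we obtain
\[
\phi_t=v_{t-1}+\rho_t,\qquad\rho_t=1-\int(\nu+s)\,\delta^{(s)}_{t-1}\,d\pi(s).
\]
By \eqref{eq:delta} and Cauchy--Schwarz, $|\rho_t|\le1+\sqrt{12Q}\le4\sqrt Q$. Now $g_t=(\sigma_t+\nu)\phi_t-\nu\rho_t$, so
\[
|v_t|\le(\sigma_t+\nu)|\phi_t|\le|g_t|+|\rho_t|\le5\sqrt Q .
\]

\emph{Step 5: a bound on $x_t$.}
In the orthonormal system formed by $p$ and the $u_i$, \eqref{eq:expand} becomes
\[
x_{t+1}=v_t\,p+\sum_i\frac{r_i}{1-s_i}(\zeta K_{s_i}v)_t\,u_i,\qquad
\frac j\omega=p+\sum_i\frac{r_i}{1-s_i}\,u_i .
\]
If $s_i\ge0$, then $|\zeta K_{s_i}v|\le5\sqrt Q$. If $s_i<0$, then $\zeta K_{s_i}v=v-\delta^{(s_i)}$. In that case $r_i^2/(1-s_i)^2\le r_i^2/(1-s_i)$, which is $\nu+s_i$ times the mass placed at $s_i$. By \eqref{eq:delta}, the terms containing $\delta^{(s_i)}$ therefore form a vector of norm at most $\sqrt{6Q}$. The remaining terms form a vector of norm at most $5\sqrt Q\,J/\omega$. Since $J\ge\omega$,
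\[
\norm{x_{t+1}}\le(5+\sqrt6)\sqrt Q\,\frac J\omega\le\frac{52\,J}{\sqrt\epsilon}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:prox}(iii)]
For $\theta\le1.3$, Example~\ref{ex:short} has $\Gamma\ge1/2\ge1/(8\sqrt{2-\theta})$. By (i), it has $\Gamma=1/2$ if $\theta\le1$. For $\theta\ge1.3$, use Example~\ref{ex:long} with $\nu=\theta-1$.
\end{proof}

\section{Averaging}\label{app:avg}

We use the homogeneous S-lemma of Yakubovich; see \citet{polik2007}. Let $Q_0$ and $Q_1$ be real quadratic forms such that $Q_1$ takes a positive value and $Q_0\ge0$ wherever $Q_1\ge0$. Then there is $\tau\ge0$ such that $Q_0\ge\tau Q_1$ everywhere.

\begin{proof}[Proof of Lemma~\ref{lm:mean}]
(i) Let $v_t=\sigma_t(1+b^\top x_t)$ and $\psi_t=(1-\sigma_t)(1+b^\top x_t)$, so that $v_t\psi_t\ge0$. Bars denote means over $0\le t<N$. Averaging $x_{t+1}=A_-x_t+v_ta$ gives $(I-A_-)\bar x=\bar va$. Hence $\bar x=\theta j$ with $\bar v=\omega\theta$, and
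\[
\bar\psi=1+b^\top\bar x-\bar v=1-\theta .
\]
Since $\omega>0$, it remains to prove that $\bar v\bar\psi\ge0$. If $b=0$, both factors are nonnegative.

Let $b\ne0$. The form $Q_1(x,v)=v(b^\top x-v)$ then takes positive values. If $Q_1(x,v)\ge0$, then $v=\sigma b^\top x$ for some $\sigma\in[0,1]$, and so $\norm{A_-x+va}=\norm{((1-\sigma)A_-+\sigma A_+)x}\le\norm x$. By the S-lemma there is $\tau\ge0$ with
\[
\norm{A_-x+va}^2+\tau\,v(b^\top x-v)\le\norm x^2\qquad\text{for all }(x,v).
\]
The choice $(x,v)=(0,1)$ shows that $\tau\ge\norm a^2>0$. At $(x_t-\bar x,v_t-\bar v)$ the inequality reads
\[
\norm{x_{t+1}-\bar x}^2+\tau(v_t-\bar v)(\psi_t-\bar\psi)\le\norm{x_t-\bar x}^2 .
\]
When we average over the period, the norms cancel. This leaves $\bar v\bar\psi\ge N^{-1}\sum_tv_t\psi_t\ge0$.

(ii) The contraction $F_{\sigma_{N-1}}\circ\dots\circ F_{\sigma_0}$ maps $\K$ into itself, so it has a fixed point $\tilde x_0\in\K$. By (i), the orbit $(\tilde x_t)$ of this point under the same maps has its mean in $[0,j]$. Since $\norm{x_t-\tilde x_t}\le q^t\diam\K$, the two means differ by at most $\kappa\diam(\K)/N$.
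\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fejer}]
(i) There are $t_k\to\infty$ and $\lambda_k\to\bl$ with $w_{t_k}'(\lambda_k)\to Z\notin\pc w(\bl)$. We have $w_{t_k}'(\lambda_k)\in\co D_{w_{t_k}}(\lambda_k)$, and taking convex hulls does not change $\Err$. If $\Err(D_{w_t})\to0$, the closed graph of $\pc w$ would therefore contain $(\bl,Z)$, a contradiction.

(ii) Let $\lambda\in\Lambda$ and $s=\lfloor N/2\rfloor$, and take $\hl$ from Lemma~\ref{lm:cover}. By Lemma~\ref{lm:shadow}, each element of $D_{\bar w_N}(\lambda)$ is within $Cq^{N/2}$ of the mean of $N$ consecutive points of a frozen orbit in $\Dfix(\hl)$. If $\hl$ is regular, this mean is $w'(\hl)$. If $\hl$ is a simple kink, we apply Lemma~\ref{lm:normal} and Lemma~\ref{lm:mean}(ii). In both cases,
\[
\norm{\lambda-\hl}+e\big(D_{\bar w_N}(\lambda),\pc w(\hl)\big)\le\frac{\kappa\diam\Dfix(\hl)}N+Cq^{N/2}.
\]
The function $\diam\Dfix$ is upper semicontinuous, because $\Dfix$ is locally bounded and has closed graph. As $\dist(\hl,\Lambda)\le Cq^{N/2}$, the claim follows.

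(iii) For large $t$, take $\hl$ from Lemma~\ref{lm:cover} with $s=t$. By Lemma~\ref{lm:shadow}, each $[A,B]\in D_\Phi(z_t(\lambda))$ is within $Cq^t$ of some $[\hat A,\hat B]\in D_\Phi(z(\hl))$. Hence $\sum_{i<k}A^iB=(I-A^k)(I-A)^{-1}B$ is within $C(q^k+q^t)$ of $(I-\hat A)^{-1}\hat B$. The latter lies in $\Dimp(\hl)=\pc w(\hl)$. The finitely many remaining $t$ are absorbed in the constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take Example~\ref{ex:short} with $\eta=\beta/\kappa$. Since $\kappa\ge7>\beta^2$, we have $\eta\le1/\beta$ and $q=1-\eta\mu=1-1/\kappa$. Set $\alpha_t=0$ for $t>N$. Let $X_t^\tau$ follow the derivative recursion from $0$, with $\Phi_+$ in the first $\tau$ steps and $\Phi_-$ afterwards. Let $Y_\tau=\sum_t\alpha_tX_t^\tau$. Then $\hat w'=Y_\tau$ on $I_\tau$, $\hat w'=Y_N$ on $(0,1)$, and $Y_\tau=Y_N$ for $\tau\ge N$.

Suppose that $\Err(\pc\hat w)<\varepsilon<1/2$. Choose $\tau_0$ such that $I_{\tau_0}$ meets $(1+\varepsilon,3/2)$. Applying the definition of $\Err$ at a point of this intersection and at $\lambda=1/2$ gives
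\[
\norm{Y_{\tau_0}-X_-}<\varepsilon,\qquad\norm{Y_N-X_+}<\varepsilon .
\]
So the first coordinates of $Y_{\tau_0}$ and $Y_N$ differ by at least $2-2\varepsilon$, and in particular $\tau_0<N$. The affine function $\ell(x)=x_2-x_1-1$ vanishes on $\pc w(\lambda)$ for all $\lambda\in(0,2)$. Every $I_\tau$ with $\tau\ge\tau_0$ meets $\Lambda$. Hence $\ell_\tau=\ell(Y_\tau)$ satisfies $|\ell_\tau|\le\sqrt2\,\varepsilon$ for $\tau\ge\tau_0$.

The sequences $X^\tau$ and $X^{\tau-1}$ agree before time $\tau$ and differ by $-c_\tau e_2$ at time $\tau$. Afterwards their difference is propagated by $A_-$, and $A_-^ke_2=\eta(1-\eta)^{k-1}e_1$ for $k\geq1$. Thus
\[
Y_\tau-Y_{\tau-1}=-c_\tau(\psi_\tau,\alpha_\tau),\qquad\psi_\tau=\eta\sum_{k\ge1}(1-\eta)^{k-1}\alpha_{\tau+k}.
\]
Since $\psi_{\tau-1}=\eta\alpha_\tau+(1-\eta)\psi_\tau$, we get
\[
\psi_\tau-\psi_{\tau-1}=\eta(\psi_\tau-\alpha_\tau)=\frac\eta{c_\tau}(\ell_\tau-\ell_{\tau-1}).
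\]
Now $\psi_N=0$, and $1/c_\tau$ is positive and decreasing. Summation by parts therefore gives $|\psi_\tau|\le2\sqrt2\,\eta\varepsilon/c_{\tau+1}$ for $\tau_0\le\tau\le N$. Adding up the changes in the first coordinate of $Y_\tau$,
\[
2-2\varepsilon\le\sum_{\tau=\tau_0+1}^Nc_\tau|\psi_\tau|\le2\sqrt2\,\eta N\varepsilon .
\]
As $\sqrt2\,\eta=\sqrt2\,\beta/\kappa\le4/\kappa$, we conclude that $\varepsilon\ge\kappa/(\kappa+4N)$.
\end{proof}

\section{Bilevel Optimization}\label{app:bilevel}

For a $C^1$ function $E$ and a locally Lipschitz map $u$, the Clarke subdifferential of $\lambda\mapsto E(u(\lambda),\lambda)$ equals $\partial_1E\,\pc u(\lambda)+\partial_2E$, with the partial derivatives evaluated at $(u(\lambda),\lambda)$ \citep[Theorem~2.6.6]{clarke1983}.

\begin{proof}[Proof of Theorem~\ref{th:bilevel}]
(i) Let $w_{t_k}'(\lambda_k)\to Z\notin\pc w(\bl)$, with $t_k\to\infty$ and $\lambda_k\to\bl$. The cone
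\[
\mathcal C=\{(g,g_0)\in\R^d\times\R\mid g^\top X_\pm+g_0<0<g^\top Z+g_0\}
\]
is open, and it is nonempty by strict separation. Let $\nabla E(z(\bl))\in\mathcal C$. Then $\pc f(\bl)\subset(-\infty,0)$, so $f$ is strictly decreasing near $\bl$. On the other hand, $f_{t_k}'(\lambda_k)>0$ for large $k$.

Fix a small $\varepsilon>0$ and minimize $f_{t_k}$ over $[\bl-\varepsilon,\lambda_k]$, for $k$ large. The right endpoint is not a minimizer, since the derivative there is positive. Neither is the left endpoint, since
\[
f_{t_k}(\bl-\varepsilon)-f_{t_k}(\lambda_k)\to f(\bl-\varepsilon)-f(\bl)>0 .
\]
So $f_{t_k}$ has a local minimizer in $(\bl-\varepsilon,\lambda_k)$ for all large $k$. As $\varepsilon$ is arbitrary, the claim follows.

(ii) We have $\pc\bar w_N\subset\co D_{\bar w_N}$. By Theorem~\ref{th:fejer}(ii), for large $N$ some $\hl$ satisfies
\[
\norm{\lambda-\hl}+e\big(\pc\bar w_N(\lambda),\pc w(\hl)\big)\le C/N .
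\]
The gradients of $E$ at $(\bar w_N(\lambda),\lambda)$ and at $z(\hl)$ then differ by $O(1/N)$. All the sets involved are uniformly bounded, so the chain rule above gives the estimate. For the finitely many remaining $N$, take $\hl=\lambda$ and enlarge $C$. The last assertion follows because $\pc f$ has closed graph.
\end{proof}

\end{document}
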